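# A Short Convergence Proof for ADMM over Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Nguyen, Wei and Nghiem for the hierarchical Alternating Direction Method of Multipliers (hADMM) over tree networks. After the iteration counter of each level is shifted by its depth, the queries sent from parents to children are the iterates of a single map. A one-line computation shows that this map is firmly nonexpansive, and convergence follows. The argument treats the convex and strongly convex cases together. It also strengthens the theorem: the whole primal-dual sequence converges even when the Karush-Kuhn-Tucker (KKT) point is not unique. The linear convergence rate is recovered with its original contraction factor, and an exact numerical example illustrates the role of the shift.

**Index Terms.** ADMM, hierarchical optimization, tree network, firmly nonexpansive map.

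## I. Introduction

The alternating direction method of multipliers (ADMM) solves a linearly constrained convex problem by minimizing an augmented Lagrangian one block at a time. With two blocks, it converges because it is a Douglas–Rachford iteration [1], and hence the iteration of a firmly nonexpansive map [2]. With three or more blocks, its direct extension can diverge [3].

Hierarchical networks lead to problems with many blocks. In a power grid, for instance, a coordinator, its substations, and their loads form three levels, and each constraint links two adjacent levels. Nguyen, Wei and Nghiem [4] introduced the hierarchical ADMM (hADMM) for such problems. Their main theorem states that, under convexity and rank assumptions, the iterates are bounded, the residuals vanish, and all cluster points satisfy the KKT condition. Their proof combines a Lyapunov estimate with a level-by-level analysis of the residuals.

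Several other methods exploit network structure. Wei and Ozdaglar [5] obtain an $O(1/k)$ rate for an ADMM with sequential node updates under consensus constraints. Bredies et al. [6], [7] extend the Douglas–Rachford method to sums of operators arranged on a path or a graph. Campoy, Lindstrom and López-Pastor [8] derive multi-block ADMM schemes from these extensions by duality. Xue and Zhang [9] give a fixed-point form of a consensus scheme on rooted trees, in which each multiplier is updated between the parent step and the child step. Alcantara, Dao and Takeda [10] develop a splitting framework for general affine constraints. To our knowledge, however, hADMM has not been identified with a fixed-point scheme of this kind.

This paper makes that identification and uses it to prove convergence from elementary facts about convex functions. There are three **main contributions**:

- We show that a depth-dependent shift of the iteration counter turns hADMM into the iteration of a firmly nonexpansive map.
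- We deduce the main theorem [4, Theorem 1] and its strongly convex counterpart [4, Theorem 2] by one argument. In both cases, the whole primal-dual sequence converges without any uniqueness assumption.
- For completeness, we give a condensed derivation of the linear rate in [4, Theorem 3].

**Notation:** We write $\mathbb N_D=\{1,\dots,D\}$, and $[v_d]_d$ is the vector obtained by stacking the blocks $v_d$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\partial f$ is the subdifferential of $f$, and $M\succeq0$ means that $M$ is positive semidefinite. An asterisk marks a matrix block determined by symmetry.

## II. Problem Formulation and Related Literature

This section recalls the problem and the algorithm of [4], and then reviews the existing proof.

### A. Hierarchical optimization over tree networks

Consider a tree with $D\ge2$ levels, a convex cost at each node, and an affine constraint on each edge. Collecting the variables of level $d$ in $x_d\in\mathbb R^{n_d}$ gives

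$$
\text{minimize }\ f(x)=\sum_{d=1}^D f_d(x_d)\quad\text{s.t.}\quad A_dx_d+B_dx_{d+1}=c_d,\quad d\in\mathbb N_{D-1},
\tag{1}
$$

where $c_d\in\mathbb R^{s_d}$. Throughout, each $f_d$ is proper, lower semicontinuous (l.s.c.), and convex. Let $c=[c_d]_d$, and define matrices $A$ and $B$ by

$$
Ax=[A_dx_d]_{d\in\mathbb N_{D-1}},\qquad Bx=[B_dx_{d+1}]_{d\in\mathbb N_{D-1}}.
$$

The $d$-th blocks of $A^\top y$ and $B^\top y$ are then $A_d^\top y_d$ and $B_{d-1}^\top y_{d-1}$. Here and below, terms containing $A_D$ or $B_0$ are omitted. The KKT condition of (1) is

$$
(A+B)x=c,\qquad 0\in\partial f(x)+(A+B)^\top y .
\tag{2}
$$

Its solution set $\mathcal O^\star$ is assumed to be nonempty. In [4], this is ensured by the standing assumptions that Slater's condition holds and an optimal solution exists.

### B. Hierarchical ADMM (hADMM) algorithm

Fix any penalty $\rho>0$ and any initial point $(x^0,y^0)$. Each iteration consists of two passes.

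*Forward:* for $d=1,\dots,D$,

$$
\begin{aligned}
x_d^{k+1}=\operatorname*{argmin}_{x_d}\ f_d(x_d)
&+\tfrac\rho2\big\|A_dx_d+B_dx_{d+1}^k-c_d+y_d^k/\rho\big\|^2\\
&+\tfrac\rho2\big\|A_{d-1}x_{d-1}^{k+1}+B_{d-1}x_d-c_{d-1}+y_{d-1}^k/\rho\big\|^2 .
\end{aligned}
\tag{3}
$$

*Backward:* with the primal residual $r^{k+1}=(A+B)x^{k+1}-c$,

$$
y^{k+1}=y^k+\rho\, r^{k+1}.
\tag{4}
$$

Algorithm 1 of [4] is the node-by-node implementation of (3)–(4).

### C. Existing convergence analysis

The proof in [4] first bounds the objective error from both sides to show that a Lyapunov function decreases. This decrease controls only the combinations $r_d^{k+1}-B_d(x_{d+1}^{k+1}-x_{d+1}^k)$. A second monotonicity argument, comparing consecutive iterates, separates the two terms at the last level, and it must then be repeated up the tree. Finally, boundedness and the closed graph of the subdifferential are used to identify the cluster points. The strongly convex case requires a further estimate.

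The convergence proof below uses no objective bounds, no separation of residuals, and no limits of subgradients.

## III. Time-Shifted Form of hADMM

### A. Query variables

Define $q^k=y^k/\rho-Bx^k$. By (4),

$$
q_d^{k+1}=y_d^k/\rho+A_dx_d^{k+1}-c_d=q_d^k+A_dx_d^{k+1}+B_dx_{d+1}^k-c_d .
\tag{5}
$$

The middle expression is the query that level $d$ sends to its children in [4]. In terms of the queries, the optimality condition of (3) is

$$
0\in\tfrac1\rho\partial f_d(x_d^{k+1})+A_d^\top\big(q_d^{k+1}+B_dx_{d+1}^k\big)+B_{d-1}^\top\big(q_{d-1}^{k+1}+B_{d-1}x_d^{k+1}\big).
\tag{6}
$$

### B. Shifting the iteration counter

In (5) and (6), iteration $k+1$ of a parent is paired with iteration $k$ of its children. The *key idea* is to give these iterates the same index. For $m\ge D$, set

$$
z_d^m=x_d^{\,m-d+1}\quad(d\in\mathbb N_D),\qquad w_d^m=q_d^{\,m-d}\quad(d\in\mathbb N_{D-1}).
\tag{7}
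$$

At level $d$, take $k=m-d$. Then

$$
x_d^{k+1}=z_d^m,\quad x_{d+1}^k=z_{d+1}^m,\quad q_d^k=w_d^m,\quad q_d^{k+1}=w_d^{m+1},\quad q_{d-1}^{k+1}=w_{d-1}^m .
$$

Substituting into (5) and (6) and stacking over $d$ shows that $(w,z,w^+)=(w^m,z^m,w^{m+1})$ satisfies

$$
w^+=w+(A+B)z-c,
\tag{8a}
$$

$$
0\in\tfrac1\rho\partial f(z)+A^\top(w^++Bz)+B^\top(w+Bz).
\tag{8b}
$$

**Remark 1.** Recursions of the form (8) are known. For $A_d=-B_d=I$ and $c=0$, (8) is the sequential Douglas–Rachford method of [6], [7], up to scaling and ordering. In general, it is an instance of [10, Algorithm 1] with $\mathbf L=A^\top A+B^\top B+2A^\top B$. The **novelty** here is the reduction (7) of hADMM to (8). It extends the classical two-block correspondence [1], [2], [11], and the reindexing is of the kind used in Lamport's hyperplane method for nested loops [12]. No result from these works, or from [4], is used in our proofs.

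## IV. Convergence Analysis of hADMM

We work under the three scenarios of [4], except that differentiability is dropped from Scenario 2. Table I compares the conclusions.

**Table I.** Scenarios and conclusions.

| Scenario | Result in [4] | Result in this paper |
|---|---|---|
| 1 | Bounded iterates, vanishing residuals, KKT cluster points; convergence if $\mathcal O^\star$ is a singleton | Theorem 1: primal-dual convergence |
| 2 | Primal convergence | Theorem 2: primal-dual convergence |
| 3 | Linear rate | Theorem 3: the same rate |

**Scenario 1.** Each of $A_1,B_1,\dots,B_{D-1}$ has full column rank.

**Scenario 2.** Each $f_d$ is strongly convex.

**Scenario 3.** Each $B_d$ is nonzero. Each $f_d:\mathbb R^{n_d}\to\mathbb R$ is differentiable and, for some $\alpha_d>0$ and all $v,v'$, satisfies
$$f_d(v)\ge f_d(v')+\nabla f_d(v')^\top(v-v')+\alpha_d\|v-v'\|^2.$$
For $d\ge2$, the gradient $\nabla f_d$ is $l_d$-Lipschitz.

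### A. Convergence of hADMM

The following theorem is the main result.

**Theorem 1.** *Under Scenario 1, the sequence $(x^k,y^k)$ generated by (3)–(4) converges to a point of $\mathcal O^\star$. In particular, it is bounded, $r^k\to0$, and its only cluster point lies in $\mathcal O^\star$.*

*Proof.* See Appendix A. ∎

The same proof applies without rank conditions when the costs are strongly convex.

**Theorem 2.** *Under Scenario 2, the sequence $(x^k,y^k)$ converges to a point of $\mathcal O^\star$. In particular, $x^k$ converges to the unique minimizer of (1).*

*Proof.* See Appendix A. ∎

### B. Convergence rate of hADMM

Under Scenario 3, fix $t\in(0,1)$ and $0<\sigma<\min_d 2t\alpha_{d+1}/\|B_d\|^2$. Let $E=A+B$ and

$$
W=\operatorname{diag}\Big(0_{n_1\times n_1},\tfrac{2(1-t)}{l_2}I_{n_2},\dots,\tfrac{2(1-t)}{l_D}I_{n_D}\Big),\qquad
K=\operatorname{diag}\Big(\tfrac{2t\alpha_{d+1}}{\|B_d\|^2}I_{s_d}\Big)_{d\in\mathbb N_{D-1}} .
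$$

In this notation, the two matrices in the semidefinite program of [4, Theorem 3] are $\Theta=\operatorname{diag}\big(\tfrac1\rho I,(\rho+\sigma)I,0,0\big)$ and

$$
\Xi=\begin{bmatrix}
EWE^\top&0&0&*\\
0&K&0&*\\
0&0&\rho I&*\\
-AWE^\top&-\frac\sigma\rho I&-I&\big(\frac1\rho+\frac\sigma{\rho^2}\big)I+AWA^\top
\end{bmatrix}.
$$

**Theorem 3 (Linear convergence rate).** *Under Scenario 3, let $\gamma>0$ satisfy $\Xi-\gamma\Theta\succeq0$. In particular, $\gamma$ may be the largest such number $\gamma^\star$. For $(x^\star,y^\star)\in\mathcal O^\star$, put*

$$
\hat V^k=\tfrac1\rho\|y^k-y^\star\|^2+(\rho+\sigma)\|B(x^k-x^\star)\|^2 .
$$

*Then there is a constant $\mathcal C>0$ such that, for all $k\ge0$,*

$$
(1+\gamma)\hat V^{k+1}\le\hat V^k,\qquad \sum_{d=1}^D\|x_d^{k+1}-x_d^\star\|\le\mathcal C\,(1+\gamma)^{-k/2}.
\tag{9}
$$

*Proof.* See Appendix B. ∎

## V. Numerical Example

This example shows why the shift matters. Take $D=3$, scalar variables, $A_d=1$, $B_d=-1$, $c=0$, and $\rho=1$. Let $f_1=f_2=0$, and let $f_3$ be the indicator function of $\{0\}$. The origin is the only KKT point, and (8) reduces to

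$$
w^+=\tfrac12\,(w_1-w_2,\ w_1+w_2).
$$

Table II lists the exact iterates from $x^0=0$ and $y^0=(0,8)$. The unshifted queries move away from their limit between $k=2$ and $k=3$. For the shifted queries, the squared distance to the limit is halved at every step.

**Table II.** Unshifted and shifted queries.

| $k$ | $x^k$ | $y^k$ | $q^k$ | $\lVert q^k\rVert^2$ | $w^{k+1}=(q_1^k,q_2^{k-1})$ | $\lVert w^{k+1}\rVert^2$ |
|---|---|---|---|---|---|---|
| 1 | $(0,-4,0)$ | $(4,4)$ | $(0,4)$ | 16 | – | – |
| 2 | $(-8,-4,0)$ | $(0,0)$ | $(-4,0)$ | 16 | $(-4,4)$ | 32 |
| 3 | $(-4,-2,0)$ | $(-2,-2)$ | $(-4,-2)$ | 20 | $(-4,0)$ | 16 |
| 4 | $(0,0,0)$ | $(-2,-2)$ | $(-2,-2)$ | 8 | $(-2,-2)$ | 8 |

## VI. Conclusion

This paper shows that hADMM converges for the same reason as two-block ADMM: in suitable variables, it iterates a firmly nonexpansive map. These variables are the queries of the algorithm, with the counter of each level shifted by its depth. The resulting proof is short and gives convergence of the whole primal-dual sequence. A natural next question is whether the fixed-point form also simplifies the analysis of inexact or asynchronous updates.

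## Appendix A: Proof of Theorems 1 and 2

We use two standard facts about a proper l.s.c. convex function $h$ [13].

- The subdifferential is monotone: $(v-v')^\top(z-z')\ge0$ whenever $v\in\partial h(z)$ and $v'\in\partial h(z')$.
- If $h$ is strongly convex, then for each $v$ there is exactly one $z$ with $v\in\partial h(z)$, namely the minimizer of $h(z)-v^\top z$. This $z$ is a Lipschitz function of $v$.

In both Scenario 1 and Scenario 2, the functions

$$
h_d(z_d)=\tfrac1\rho f_d(z_d)+\tfrac12\|A_dz_d\|^2+\tfrac12\|B_{d-1}z_d\|^2,\qquad d\in\mathbb N_D,
$$

are strongly convex. In particular, the minimizers in (3) exist and are unique.

**Lemma 1.** *For every $w$, system (8) has exactly one solution $(z,w^+)=(Z(w),T(w))$. The maps $Z$ and $T$ are continuous. Moreover, $T$ is firmly nonexpansive: if $\Delta$ denotes the difference between any two solutions $(w,z,w^+)$ of (8), then*

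$$
\|\Delta w^+\|^2+\|\Delta w^+-\Delta w\|^2\le\|\Delta w\|^2 .
\tag{10}
$$

*Proof.* After substitution of (8a), block $d$ of (8b) reads

$$
-A_d^\top(w_d+2B_dz_{d+1}-c_d)-B_{d-1}^\top w_{d-1}\in\partial h_d(z_d).
$$

These inclusions determine $z_D,z_{D-1},\dots,z_1$ in turn as continuous functions of $w$. Then (8a) determines $w^+$.

For (10), put $a=A\Delta z$ and $b=B\Delta z$, so that $\Delta w^+=\Delta w+a+b$ by (8a). Monotonicity of $\partial f$, applied to (8b), gives

$$
0\ \ge\ a^\top(\Delta w^++b)+b^\top(\Delta w+b)\ =\ (a+b)^\top\Delta w^+\ =\ (\Delta w^+-\Delta w)^\top\Delta w^+ .
$$

Twice the last expression is $\|\Delta w^+\|^2+\|\Delta w^+-\Delta w\|^2-\|\Delta w\|^2$. ∎

When $w^+=w$, system (8) is exactly the KKT condition (2) for

$$
(x,y)=\big(z,\ \rho(w+Bz)\big).
\tag{11}
$$

Thus every fixed point of $T$ gives a KKT point. Conversely, every $(x^\star,y^\star)\in\mathcal O^\star$ gives the fixed point $y^\star/\rho-Bx^\star$, so $T$ has one.

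We finish with the usual Fejér argument [13, Chapter 5]. By Section III, $w^{m+1}=T(w^m)$ for $m\ge D$. For any fixed point $w^\star$, (10) gives

$$
\|w^{m+1}-w^\star\|^2+\|T(w^m)-w^m\|^2\le\|w^m-w^\star\|^2 .
\tag{12}
$$

Hence $(w^m)$ is bounded and $T(w^m)-w^m\to0$. Let $\bar w$ be a cluster point of $(w^m)$. By continuity, $T(\bar w)=\bar w$. Taking $w^\star=\bar w$ in (12) shows that $\|w^m-\bar w\|$ is nonincreasing. Therefore $w^m\to\bar w$ and $z^m=Z(w^m)\to\bar z:=Z(\bar w)$.

Since (7) shifts each block by a fixed number of steps, $q^k\to\bar w$ and $x^k\to\bar z$. Consequently,

$$
(x^k,y^k)=\big(x^k,\ \rho(q^k+Bx^k)\big)\ \longrightarrow\ \big(\bar z,\ \rho(\bar w+B\bar z)\big),
$$

and this limit lies in $\mathcal O^\star$ by (11). In particular, $r^k\to(A+B)\bar z-c=0$, and $\bar z$ minimizes (1). In Scenario 2, the minimizer is unique by strong convexity. This proves both theorems. ∎

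## Appendix B: Proof of Theorem 3

Because $\hat V^k$ is defined with the original counter, we work directly with (5) and (6). The weighting by $t$ and $1-t$ below follows [4]. The query variables allow all levels to be handled at once.

Fix $k$, and put

$$
e=x^{k+1}-x^\star,\quad a=Ae,\quad b^+=Be,\quad b=B(x^k-x^\star),\quad u=q^{k+1}-(y^\star/\rho-Bx^\star).
$$

By (2), (5), and the definition of $q^{k+1}$,

$$
y^k-y^\star=\rho(u-a),\qquad y^{k+1}-y^\star=\rho(u+b^+),\qquad r^{k+1}=a+b^+ .
$$

Let $g=\nabla f(x^{k+1})-\nabla f(x^\star)$ and $\delta=\rho(b^+-b)$. By (2) and (6),

$$
-g=\rho A^\top(u+b)+\rho B^\top(u+b^+)=E^\top(y^{k+1}-y^\star)-A^\top\delta .
\tag{13}
$$

Let $\eta$ stack the four vectors $y^{k+1}-y^\star$, $b^+$, $r^{k+1}$, and $\delta$, and set $R=\rho\|a+b\|^2+\sigma(\|b\|^2-\|b^+\|^2)$. Expanding and using (13) gives

$$
\begin{aligned}
\hat V^k-\hat V^{k+1}&=\rho\|u-a\|^2-\rho\|u+b^+\|^2+(\rho+\sigma)\big(\|b\|^2-\|b^+\|^2\big)=2g^\top e+R,\\
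\eta^\top\Xi\eta&=g^\top Wg+(b^+)^\top Kb^++R .
\end{aligned}
\tag{14}
$$

Strong convexity gives $g_d^\top e_d\ge\alpha_d\|e_d\|^2$ for all $d$. For $d\ge2$, we also have $g_d^\top e_d\ge\|g_d\|^2/l_d$, the cocoercivity inequality for a convex function with $l_d$-Lipschitz gradient [14, Theorem 2.1.5]. Hence

$$
2g_d^\top e_d\ge\frac{2t\alpha_d}{\|B_{d-1}\|^2}\|B_{d-1}e_d\|^2+\frac{2(1-t)}{l_d}\|g_d\|^2,\qquad d\ge2 .
$$

Summing these inequalities and adding $2g_1^\top e_1\ge0$ yields $2g^\top e\ge g^\top Wg+(b^+)^\top Kb^+$. By (14),

$$
\hat V^k-\hat V^{k+1}\ \ge\ \eta^\top\Xi\eta\ \ge\ \gamma\,\eta^\top\Theta\eta\ =\ \gamma\hat V^{k+1},
$$

which is the first inequality in (9).

Finally, strong convexity gives $\|e_d\|\le\|g_d\|/\alpha_d$. By (13), $g$ is a fixed linear function of $y^{k+1}-y^\star$, $b^+$, and $b$. Each of these three vectors has squared norm at most $\max\{\rho,1/\rho\}\hat V^k$, and $\hat V^k\le(1+\gamma)^{-k}\hat V^0$. The second inequality in (9) follows. ∎
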